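# Shortest Abductive Explanations by Tallies Characterise Scoring Rules among Regular Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An abductive explanation of an election is a minimal set of features of the profile that forces the winner, and its size depends on the choice of features. We optimise over all finite feature spaces in which each feature is a function of one tally, that is, of a sum over ballots with rational coefficients. Call an anonymous voting rule regular if it is neutral, homogeneous, block invariant, continuous and responsive. We prove that a regular rule on $m\ge 3$ candidates needs at least $m-1$ features in the worst case, and that $m-1$ suffice if and only if it is a scoring rule with rational weights. Explanation size can thus replace reinforcement in a characterisation of scoring rules. We also show that the Schulze, ranked pairs and Kemeny rules need $(1-o(1))\binom m2$ features in the worst case in every such feature space.

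## 1 Introduction

One way to convince voters of an election result is to exhibit a few facts about the ballots from which the result follows. Contet, Grandi and Mengin [3] formalised this idea with the *abductive explanations* used for classifiers [16]. Their features are the entries of a rank matrix, and they proved that every explanation of a Borda winner with $n$ voters and $m$ candidates has at least $n-\lfloor n/m\rfloor$ entries. They asked which feature spaces give more compact explanations, in particular for rules defined on the majority graph.

Some restriction on features is needed, since otherwise the name of the winner is a feature. We allow the statistics that can be added up across polling stations, which we call *tallies*, and any function of one tally. This covers first-place counts, positional scores, majority margins, edges of the majority graph and comparisons of two scores.

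With such features a Borda winner is explained by $m-1$ score comparisons, whatever the number of voters. This raises the question of whether some other rule, with a well-chosen encoding, can do as well. A Condorcet winner is also explained by $m-1$ comparisons, and different profiles may be explained by unrelated tallies, so there is no obvious reason for such a rule to have scores. We show that, under five axioms, it must.

**Our contribution.** In Section 2 we define the *explanation size* $\xi(F)$ of an anonymous rule $F$. It is the worst-case size of a smallest explanation, over electorates of all sizes, in the best finite feature space of tallies. We also define *regular* rules, a class that contains the usual scoring rules, maximin and Kemeny.

Section 3 contains our main result, Theorem 3. For $m\ge3$, every regular rule has $\xi(F)\ge m-1$, with equality exactly when $F$ is a scoring rule with rational weights. In particular, Borda is the only regular rule that depends only on majority margins and attains the bound.

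In Section 4 we turn to the majority graph. Maximin has explanations of size $2m-2$, whereas Schulze and ranked pairs need at least $\binom{m-1}2$ features and Kemeny needs $\binom m2-O(m^{3/2})$. For these three rules, no encoding by tallies is asymptotically better in the worst case than listing every margin.

**Related work.** The closest results are those of Contet et al., who went on to study smallest explanations for winners [4] and losers [5] of tournament solutions. These papers fix both the rule and the features, while we quantify over both. Entries of a rank matrix are not tallies, so our bounds do not subsume those of [3]. A different approach explains outcomes by deriving them from axioms [1].

Smith [17] and Young [19] characterised scoring rules through reinforcement, which says that the common winners of two electorates, if any, are the winners of their union. Reinforcement makes winning regions convex, and their proofs rest on that. Our hypotheses give no convexity to start from. We borrow from this tradition the extension of a rule to rational vectors, and we view profiles as a representation of the symmetric group, as do Daugherty et al. [6].

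Characterising a mechanism by the little information it needs is an older idea. Jordan [8] did so for the competitive allocation process. Sato [13] showed that anonymous, neutral and monotonic rules with minimal informational requirements are supercorrespondences of plurality or antiplurality. Communication complexity [2] counts the bits sent by voters. It does not single out scoring rules, as plurality is cheap by that measure and Borda is as expensive as possible.

## 2 Preliminaries

This section presents the voting rules and the explanations that we study.

### 2.1 Elections and voting rules

Fix a set $\mathcal C$ of $m\ge3$ candidates. A *ballot* is a linear order over $\mathcal C$. All our rules are anonymous, so a *profile* is a nonzero vector $P\in\mathbb N^{m!}$ that counts the ballots of each type, and $|P|$ is its number of voters. A *voting rule* $F$ maps each profile to a nonempty set of winners. We write $U$ for the profile with one copy of every ballot, and $B_a$ for the profile with one copy of every ballot that ranks $a$ first.

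A *scoring rule* has rational weights $(w_1,\dots,w_m)$. A candidate receives $w_i$ points from each ballot that ranks it in position $i$, and the highest totals win. The rule is *proper* if $w_1$ exceeds the average weight, as it does whenever the weights are non-increasing and not all equal.

The *margin* $\mu(a,b)$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. *Maximin* elects the candidates $a$ that maximise $\min_{b\ne a}\mu(a,b)$. *Kemeny* elects the top candidates of the rankings that maximise $\sum_{a\text{ above }b}\mu(a,b)$. See Zwicker [20] for background.

**Definition 1.** A voting rule $F$ is **regular** if it satisfies the following for all profiles $P,Q$.

- *Neutrality:* $F(gP)=gF(P)$ for every permutation $g$ of $\mathcal C$.
- *Homogeneity:* $F(kP)=F(P)$ for every integer $k\ge1$.
- *Block invariance:* $F(P+U)=F(P)$.
- *Continuity:* $F(kP+Q)\subseteq F(P)$ for all sufficiently large $k$.
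- *Responsiveness:* if $a\in F(P)$, then $F(P+B_a)=\{a\}$.

Homogeneity is due to Smith [17] and block invariance to Holliday and Pacuit [7]. Continuity is Myerson's overwhelming majority axiom [10]. Given the other axioms, responsiveness follows from positive responsiveness in the style of May [9], under which raising a winner in a ballot makes it the unique winner. Indeed, moving $a$ to the top of each ballot of $U$ turns $mP+U$ into $m(P+B_a)$.

Proper scoring rules, maximin and Kemeny are regular. Each maximises a continuous, positively homogeneous objective, which gives continuity. For responsiveness, adding $B_a$ gives $a$ more points than any rival, raises all margins $\mu(a,b)$ equally, and leaves the margins between other candidates unchanged.

### 2.2 Formal explanations with tallies

**Definition 2.** A **tally** is a linear function $\varphi(P)=\sum_o\varphi_oP_o$ with rational coefficients. A **feature** is a map $P\mapsto h(\varphi(P),|P|)$, where $\varphi$ is a tally and $h$ is arbitrary. A **feature space** is a finite set of features.

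A feature space may be arbitrarily large and may depend on $F$ and $m$, but it must serve all numbers of voters. Without this requirement, one tally with huge coefficients could encode the entire profile.

**Definition 3.** Let $\Phi$ be a feature space and $a\in F(P)$. An **abductive explanation** (AXp) of $a\in F(P)$ is an inclusion-minimal set $\mathcal X\subseteq\Phi$ such that $a\in F(Q)$ for every profile $Q$ that has $|Q|=|P|$ and agrees with $P$ on $\mathcal X$.

The **explanation size** $\xi(F)$ is the least $k$ such that, in some feature space, every winner of every profile has an AXp with at most $k$ features.

This is the notion of AXp from [3], applied to our features.

**Example 1.** Take 17 voters: six $ABC$, four $BCA$, four $CAB$, and one each of $ACB$, $BAC$ and $CBA$. The Borda scores of $A,B,C$ are $19,17,15$. An explanation by rank matrix entries needs at least 12 entries [3], while two score comparisons suffice.

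The margins $(\mu(A,B),\mu(B,C),\mu(C,A))$ are $(5,5,1)$, so $A$ also wins under maximin. With margins as features, all three are needed: 17 voters can produce each of $(-1,5,1)$, $(5,-1,1)$ and $(5,5,7)$, and $A$ loses in every case.

### 2.3 Subspaces and explanations

Let $E$ be the space of vectors in $\mathbb Q^{m!}$ whose entries sum to zero. All our linear algebra is over $\mathbb Q$. A homogeneous and block invariant rule extends to $E$ by
$$F(x)=F(kx+jU),$$
where $k,j$ are any positive integers that make $kx+jU$ a profile. The two axioms show that the choice does not matter, that $F(tx)=F(x)$ for $t>0$, and that $F(P)=F(P-|P|U/m!)$.

**Lemma 1.** *Let $F$ be homogeneous and block invariant, with $\xi(F)\le k$. There is a finite family $\mathcal L$ of subspaces of $E$, each of codimension at most $k$, such that whenever $a\in F(x)$, candidate $a$ wins on all of $x+L$ for some $L\in\mathcal L$.*

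*Proof.* Fix a feature space witnessing $\xi(F)\le k$. For each set $\mathcal X$ of at most $k$ features, let $L_{\mathcal X}\subseteq E$ be the common kernel of their tallies. These subspaces form $\mathcal L$.

Let $a\in F(x)$. For large $j$, the vector $P_j=j!\,x+(j!)^2U$ is a profile won by $a$. Some set $\mathcal X$ of at most $k$ features explains $a\in F(P_j)$ for infinitely many $j$. Given $\ell\in L_{\mathcal X}$, take such a $j$ large enough that $P_j+j!\,\ell$ is a profile. This profile has $|P_j|$ voters and agrees with $P_j$ on $\mathcal X$. Hence $a\in F(P_j+j!\,\ell)=F(x+\ell)$. ∎

Put $e_a=B_a-U/m\in E$. The only linear relation among these vectors, up to scaling, is $\sum_ae_a=0$, so they span a subspace $\mathbb B$ of dimension $m-1$. The coordinates of $z=\sum_az_ae_a$ are defined up to a common shift. We write $\mathrm{top}(z)$ for the set of candidates with the largest coordinate. On $E$, responsiveness says that $a\in F(x)$ implies $F(x+te_a)=\{a\}$ for all $t>0$.

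## 3 Smallest abductive explanations and scoring rules

We first give a lower bound that needs almost no assumptions, and then determine which regular rules attain it.

### 3.1 A general lower bound

**Proposition 2.** *If $F$ elects only plurality winners on profiles of the form $\sum_az_aB_a$, then $\xi(F)\ge m-1$. Every regular rule has this property, and satisfies $F(z)=\mathrm{top}(z)$ for all $z\in\mathbb B$.*

*Proof.* Suppose that $\xi(F)\le m-2$. There are a candidate $a$ and a set of at most $m-2$ features that explains $a\in F(jU)$ for infinitely many $j$. Their tallies vanish on some nonzero integer vector $z\in\mathbb B$. For a large such $j$, both $jU+z$ and $jU-z$ are profiles of the stated form, and $a$ wins both. Thus $a\in\mathrm{top}(z)\cap\mathrm{top}(-z)$, which forces $z=0$, a contradiction.

Now let $F$ be regular and $a\in F(z)$. If $z_a<z_b$, then $a$ is the unique winner at $z+(z_b-z_a)e_a$. This point is fixed by the transposition $(a\,b)$, contradicting neutrality. So $F(z)\subseteq\mathrm{top}(z)$, and neutrality gives equality. ∎

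### 3.2 The rules that attain the bound

**Theorem 3.** *A voting rule on $m\ge3$ candidates is regular and has explanation size $m-1$ if and only if it is a proper scoring rule. For every other regular rule and every feature space, some profile with a unique winner has no AXp with fewer than $m$ features.*

*Proof sketch.* A proper scoring rule is regular, and it is explained by the $m-1$ comparisons between the winner's score and the other scores. Proposition 2 gives the matching lower bound.

For the converse, Lemma 1 covers each winning region by affine subspaces of codimension $m-1$, with finitely many directions. We show that a single direction serves for all of them.

1. Responsiveness implies that the explanations of two tied winners share a linear combination of tallies.
2. Near a generic three-way tie, we consider profiles that are invariant under rotating the three candidates. The tallies comparing these candidates are then forced to span a plane that is invariant under all their permutations.
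3. We extend this invariance from $s-1$ tied candidates to $s$, using the representation of the symmetric group on pairs. At $s=m$ we obtain an invariant direction $L_0$.
4. A second induction, downwards on $s$, shows that $L_0$ explains every tie in $\mathbb B$. The projection onto $\mathbb B$ along $L_0$ is then the score vector.

The complete proof is in the Appendix. ∎

**Corollary 4.** *Let $F$ be regular. If $F$ depends only on the margins, then $\xi(F)=m-1$ if and only if $F$ is the Borda rule. If $F$ always elects the Condorcet winner alone when one exists, then $\xi(F)\ge m$.*

*Proof.* Borda is proper and depends only on the margins. Conversely, let a proper scoring rule depend only on the margins, and take $i,j<m$. In $U$, choose a ballot with $a,b$ in positions $i,i+1$ and a ballot with $b,a$ in positions $j,j+1$. Swap $a$ and $b$ in both. The margins do not change, so all candidates still tie, and $w_i-w_{i+1}=w_j-w_{j+1}$. The rule is therefore Borda.

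The second claim holds because scoring rules satisfy reinforcement, which no Condorcet extension does for $m\ge3$ [20, Proposition 2.5]. ∎

In particular, maximin has explanation size exactly $3$ when $m=3$. For general $m$, the next example shows that the bound $m$ in Theorem 3 could be raised by at most one.

**Example 2.** Let $p_c$ and $q_c$ be the plurality and Borda scores of $c$, each minus its average over the candidates. Elect the candidates that maximise $\min(p_c,q_c)$. This rule is regular. The two scores of the winner and the smaller score of each rival force the result, so $\xi\le m+1$.

It is not a scoring rule. Swaps in positions $1,2$ and in positions $2,3$ show that $x\mapsto(p,q)$ maps $E$ onto all pairs of zero-sum vectors. Choose $x$ with $p=(m-1,-1,\dots,-1)$ and $q=(-1,m-1,-1,\dots,-1)$. All candidates tie at $x$ but not at $-x$, which is impossible under a scoring rule.

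## 4 Smallest abductive explanations on the majority graph

Draw an edge $a\to b$ of weight $\mu(a,b)$ whenever this margin is positive. The strength of a path is its smallest weight, and $p(a,b)$ is the greatest strength of a path from $a$ to $b$, or $0$ if there is none.

The *Schulze* rule [15] elects $a$ if $p(a,b)\ge p(b,a)$ for all $b\neq a$. *Ranked pairs* [18] examines the edges by decreasing weight and locks each one unless it closes a cycle of locked edges. A candidate wins if, for some order among equal weights, no edge into it is locked.

**Theorem 5.** *For $m\ge3$, we have $\xi(\text{maximin})\le2m-2$. If $F$ is Schulze or ranked pairs, then*
$$\binom{m-1}2\le\xi(F)\le\binom m2 .$$
*Finally, $\binom m2-O(m^{3/2})\le\xi(\text{Kemeny})\le\binom m2$.*

*Proof.* The $\binom m2$ margins determine each of these rules. For maximin it suffices to give all margins of the winner and the worst margin of each rival, following the structure of the explanations in [4].

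For the lower bounds, observe that the linear map from $E$ to antisymmetric margin matrices is onto, since swapping two adjacent candidates in a ballot changes just one pair. Suppose that $a$ wins at $\mu$, and that $D$ is a space of antisymmetric matrices such that
$$\text{for each nonzero }y\in D,\ a\text{ loses at }\mu+ty\text{ for some }t\in\mathbb Q.\tag{1}$$
By Lemma 1, $a$ wins on an affine space of matrices through $\mu$ of codimension at most $\xi(F)$. Its direction meets $D$ only in $0$, so $\xi(F)\ge\dim D$.

*Schulze and ranked pairs.* Name the candidates $1,\dots,m$ and fix $u_2>u_3>\dots>u_m>0$. Set
$$\mu(j-1,j)=u_j,\qquad \mu(j,i)=u_j\quad(i\le j-2).$$
Call edges of the second kind *back edges*. The only edge from $\{1,\dots,j-1\}$ to $\{j,\dots,m\}$ is $j-1\to j$, and all edges in the other direction have weight at most $u_j$. Hence $p(1,j)=u_j\ge p(j,1)$, and $1$ is a Schulze winner. It also wins under ranked pairs, by examining $j-1\to j$ first among the edges of weight $u_j$.

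Let $D$ consist of the matrices supported on the pairs that carry back edges, so that $\dim D=\binom{m-1}2$. Given a nonzero $y\in D$, choose a small $t$ such that some back edge $j\to i$ has weight above $u_j$ in $\mu+ty$, while all edge directions and all strict inequalities between weights are preserved.

Under Schulze we still have $p(1,j)\le u_j$. Consider the path $j\to1$ if $i=1$, the path $j\to2\to3\to1$ if $i=2$, and the path $j\to i\to1$ if $i\ge3$. Its strength exceeds $u_j$, so $1$ loses.

If $1$ wins under ranked pairs, then $m\to1$ is not locked, so there is a locked path from $1$ to $m$. That path must use every edge $k-1\to k$. Therefore $j\to i$ is not locked, and a locked path from $i$ to $j$ existed when it was examined. Such a path contains $j-1\to j$, which is lighter than $j\to i$ and is examined later. This contradiction proves (1).

*Kemeny.* Let $m$ be large and $r=\lfloor\sqrt m\rfloor$. Take candidates $a,b_1,\dots,b_r$, and split the set $X$ of remaining candidates as evenly as possible into $X_0,\dots,X_r$. For each $k=1,\dots,r$, create the following edges, leaving all other margins at zero:

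- $a\to i$ and $i\to b_k$, of weight $1$, for each $i\in X_{k-1}$;
- $b_k\to a$, of weight $|X_{k-1}|$;
- $b_k\to j$, of weight $1$, for each $j\in X_k$.

A ranking is optimal when it minimises the total weight of the edges it reverses. Every ranking reverses an edge of each triangle $a\to i\to b_k\to a$ with $i\in X_{k-1}$, and no edge lies in more of these triangles than its weight. So the cost is at least $K=\sum_{k=1}^r|X_{k-1}|$.

A ranking with $a$ first has cost $K$ exactly when it continues with $X_0,b_1,X_1,\dots,b_r,X_r$, in any order within each group. The ranking $b_1,\dots,b_r,a$ followed by *any* order of $X$ also has cost $K$.

Let $D$ consist of the matrices supported on pairs from different groups, so that $\dim D=\binom m2-O(m^{3/2})$. For $y\in D$, all optimal rankings with $a$ first have the same value $v$ of $\sum_{i\text{ above }j}y(i,j)$. For small $t>0$, a ranking that is optimal at $\mu\pm ty$ is optimal at $\mu$. If $a$ wins at both points, then $v$ is both the maximum and the minimum of this sum over all orders of $X$. Comparing orders that differ by an adjacent swap gives $y=0$, which proves (1). ∎

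## 5 Conclusions and future work

For feature spaces built from tallies, our results answer both parts of the question raised in [3]. Proper scoring rules have explanations of the optimal size $m-1$, and no other regular rule does. On the majority graph the answer depends on the rule: maximin has explanations of linear size, while Schulze, ranked pairs and Kemeny need almost as many features as the whole weighted graph has.

Three questions remain open. First, the least explanation size of a regular Condorcet extension lies between $m$ and $2m-2$, and we do not know its value for $m>3$. Second, our proof of Theorem 3 relies on responsiveness, and we do not know whether this axiom can be replaced by the hypothesis of Proposition 2 together with the rarity of ties. Third, our lower bounds concern worst-case profiles in large electorates, and explanations may be much shorter on real data.

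## Appendix: Proof of Theorem 3

Let $F$ be regular, and suppose that in some feature space every profile with a unique winner has an AXp with at most $m-1$ features. We prove that $F$ is a proper scoring rule. Together with the first paragraph of the proof sketch, this gives both statements of the theorem.

### A.1 Cells and generic points

Call $O\subseteq E$ *open* if, for all $x\in O$ and $y\in E$, we have $x+y/n\in O$ for all sufficiently large integers $n$. This defines a topology, and subspaces carry the induced topology. The following facts are immediate.

- Affine maps are continuous, and finitely many strict linear inequalities define an open set.
- A closed set that contains $x+y/n$ for infinitely many $n$ contains $x$.
- By the continuity axiom, each set $\{x:a\in F(x)\}$ is closed.

Let $\mathcal L$ be the family of subspaces constructed in Lemma 1 with $k=m-1$. For $a\in\mathcal C$ and $L\in\mathcal L$, define the *cell*
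$$Z(a,L)=\{x\in E: a\in F(x+\ell)\text{ for all }\ell\in L\}.$$
It is closed, and stable under positive scaling and under translation by $L$. By neutrality, $gZ(a,L)=Z(ga,gL)$. We discard each $L$ whose cells are all empty, and then close $\mathcal L$ under permutations of the candidates.

If $F(x)=\{a\}$, the proof of Lemma 1 puts $x$ in a cell of $a$. If only $a\in F(x)$, we apply this to the points $x+e_a/n$, infinitely many of which lie in the same cell. So the cells of $a$ cover all points where $a$ wins.

A nonempty cell $Z(a,L)$ contains $0$, as it is closed and stable under scaling. For $z\in L\cap\mathbb B$, candidate $a$ therefore wins at $z$ and at $-z$, so $z=0$ by Proposition 2. Counting dimensions gives
$$E=\mathbb B\oplus L\qquad\text{for every }L\in\mathcal L .$$

A point $x$ of a subspace $A$ is *generic in $A$* if every cell containing $x$ contains a neighbourhood of $x$ in $A$. The non-generic points form the union of the boundaries, in $A$, of finitely many closed sets. Such a union is nowhere dense in any topological space. Hence every nonempty open subset of $A$ contains a generic point.

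For a nonempty $S\subseteq\mathcal C$, put
$$R_S=\mathrm{span}\{e_j:j\notin S\},\qquad T_S=\{z\in\mathbb B:\mathrm{top}(z)=S\}.$$
The set $T_S$ consists of the vectors $-\sum_{j\notin S}t_je_j$ with all $t_j>0$, so it is open in $R_S$. Let $\mathrm{Sym}(S)$ be the group of permutations that fix every candidate outside $S$. It fixes $R_S$ pointwise. We abbreviate $S\setminus\{c\}$ to $S-c$.

Let $V_S(L)$ be the space of linear functionals on $E$ that vanish on $L+R_S$. It has dimension $|S|-1$, and
$$\rho(\chi)=(\chi(e_i))_{i\in S}$$
maps it isomorphically onto the zero-sum vectors of $\mathbb Q^S$. Permutations act on functionals by $(g\chi)(x)=\chi(g^{-1}x)$, so $gV_S(L)=V_S(gL)$ for $g\in\mathrm{Sym}(S)$.

### A.2 Separating tied winners

**Lemma 6.** *Let $x$ be generic in a subspace $A$, and let $x\in Z(a,L)\cap Z(b,L')$ with $a\ne b$. If $\alpha,\beta\ge0$ are not both zero, then $\alpha e_a-\beta e_b\notin L+L'+A$.*

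*Proof.* Otherwise $r+\ell+\alpha e_a=\ell'+\beta e_b$ for some $r\in A$, $\ell\in L$ and $\ell'\in L'$. For large $n$ we have $x+r/n\in Z(a,L)$. By responsiveness, both $a$ and $b$ win at
$$x+(r+\ell+\alpha e_a)/n=x+(\ell'+\beta e_b)/n,$$
and one of them is the unique winner there. This is a contradiction. ∎

We use the following case of Motzkin's transposition theorem [11, 14]. For vectors $v_1,v_2,v_3$ in a finite-dimensional rational space, either some functional is positive on $v_1,v_2$ and nonnegative on $v_3$, or $\alpha v_1+\beta v_2+\gamma v_3=0$ for some $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta>0$.

**Lemma 7.** *Let $|S|\ge2$, let $c\in S$, and let $z\in T_S$ be generic in $R_S$. There is an open neighbourhood $O$ of $z$ in $R_{S-c}$ such that every cell $Z(a,L)$ meeting $O\cap T_{S-c}$ contains $z$ and has the following property.*

> $(*)$ *For every $g\in\mathrm{Sym}(S)$ with $ga\ne a$, some $\chi\in V_S(L)\cap gV_S(L)$ satisfies $\chi(e_a)>0>\chi(e_{ga})$ and $\chi(e_{gc})\ge0$.*

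*Proof.* Cells are finitely many, so it suffices to exclude each unsuitable cell by one neighbourhood. A cell that misses $z$ is excluded by its complement.

Suppose that $z\in Z(a,L)$ and that $(*)$ fails for $g$. Put $b=ga$ and $d=gc$. Motzkin's theorem in $E/(L+gL+R_S)$ gives $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta>0$ and
$$\alpha e_a-\beta e_b+\gamma e_d\in L+gL+R_S .$$
Since $z=gz\in Z(b,gL)$, Lemma 6 shows that $\gamma>0$. Scaling to $\gamma=1$, we obtain $r\in R_S$, $\ell\in L$ and $\ell'\in gL$ with
$$r+\ell+\alpha e_a=-e_d+\ell'+\beta e_b .$$

Each $z'\in R_{S-c}$ is uniquely of the form $u-te_c$ with $u\in R_S$. The linear map $z'\mapsto u+tr$ takes values in $R_S$ and fixes $z$. By genericity, $u+tr\in Z(a,L)$ for all $z'$ in a neighbourhood of $z$.

Suppose that such a point $z'$ lies in $T_{S-c}\cap Z(a,L)$. Then $t>0$ and $u-te_d=gz'\in Z(b,gL)$. Both $a$ and $b$ win at
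$$(u+tr)+t\ell+t\alpha e_a=(u-te_d)+t\ell'+t\beta e_b,$$
and one of them is the unique winner, a contradiction. So this neighbourhood excludes the cell. ∎

### A.3 Constructing an invariant direction

**Lemma 8.** *Let $|S|=3$, let $g$ be a 3-cycle on $S$, and let $A\subseteq E$ be the subspace fixed by $g$. Suppose that $Z(a,L)$ contains a point $z\in T_S$ generic in $R_S$ and a point $x$ generic in $A$. Then $V=V_S(L)$ is invariant under $\mathrm{Sym}(S)$ and vanishes on $A$.*

*Proof.* We have $a\in S$, as $a$ wins at $z$. Also $x=gx\in Z(ga,gL)$. By Lemma 6, some nonzero functional $\chi$ vanishes on $L+gL+A$. Since $R_S\subseteq A$, both $\chi$ and $g^{-1}\chi$ belong to $V$, and both vanish on $A$.

For every $y\in E$ we have $y+gy+g^2y\in A$. Thus $1+g+g^2=0$ on the functionals that vanish on $A$, and $g$ has no invariant line among them. It follows that $\chi$ and $g^{-1}\chi$ span a $g$-invariant plane. As $\dim V=2$, this plane is $V$.

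Let $\tau$ be the transposition of $a$ and $ga$. Lemma 6, applied at $z$ in $R_S$, gives $V\cap\tau V\ne0$. This intersection is $g$-invariant because $g\tau=\tau g^{-1}$. It cannot be a line, so $\tau V=V$. Finally, $g$ and $\tau$ generate $\mathrm{Sym}(S)$. ∎

The next step uses a standard consequence of Young's rule [12, Section 2.11]. Let $s=|S|\ge4$, and consider the $S\times S$ matrices whose diagonal, row sums and column sums are zero. Under simultaneous permutation of rows and columns, the symmetric ones form an irreducible representation $\mathcal M_+$ of dimension $s(s-3)/2$. The antisymmetric ones form an irreducible representation $\mathcal M_-$ of dimension $(s-1)(s-2)/2$. These are the non-isomorphic Specht modules of shapes $(s-2,2)$ and $(s-2,1,1)$.

**Lemma 9.** *Let $s=|S|\ge4$ and let $a,c\in S$ be distinct. Suppose that $(*)$ holds and that $V_{S-c}(L)$ is invariant under $\mathrm{Sym}(S-c)$. Then $V=V_S(L)$ is invariant under $\mathrm{Sym}(S)$.*

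*Proof.* Put $W_c=V_{S-c}(L)=\{\chi\in V:\chi(e_c)=0\}$. For $d\in S$, put $W_d=gW_c$, where $g\in\mathrm{Sym}(S)$ satisfies $gc=d$. By hypothesis, the choice of $g$ does not matter. The space $M=\sum_{d\in S}W_d$ is invariant under $\mathrm{Sym}(S)$, and we will show that $V=M$.

Choose $\psi\in V$ with $\psi(e_c)=-1$, so that $V=W_c\oplus\mathbb Q\psi$. For $g$ and $\chi$ as in $(*)$, put $\lambda=-\chi(e_c)$ and $\nu=\chi(e_{gc})$. Then $\chi-\lambda\psi\in W_c$ and $\chi+\nu\,g\psi\in W_{gc}$. Hence
$$\lambda\psi+\nu\,g\psi\in W_c+W_{gc},\qquad\text{where }\nu\ge0,\text{ and }\lambda>0\text{ if }ga=c.\tag{2}$$
For $d\in S\setminus\{a,c\}$, let $g_d$ be the cycle $a\mapsto c\mapsto d\mapsto a$.

*Step 1: $V\subseteq M$.* By (2), $\psi\equiv-(\nu/\lambda)\,g_d\psi$ modulo $M$. Using this three times gives $\psi\equiv-(\nu/\lambda)^3\psi$. As $\nu/\lambda\ge0$, we get $\psi\in M$. If $\dim M=s-1$ we are done, so assume that $\dim M>s-1$.

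*Step 2: associating a graph with each element of $M$.* Let $\mathcal M$ be the space of $S\times S$ matrices with zero diagonal and zero row sums. The map $\rho$ sends $W_d$ isomorphically onto the zero-sum vectors whose coordinate $d$ is zero. For $N\in\mathcal M$, let $\theta(N)=\sum_d\chi_d$, where $\chi_d\in W_d$ is the functional for which $\rho(\chi_d)$ is row $d$ of $N$.

The map $\theta:\mathcal M\to M$ is linear, onto, and commutes with $\mathrm{Sym}(S)$. Moreover, $\rho(\theta(N))$ is the vector of column sums of $N$. Thus $\ker\theta$ is an invariant subspace of $\mathcal M_+\oplus\mathcal M_-$. The latter has codimension $s-1$ in $\mathcal M$, so our assumption makes the inclusion strict. Therefore $\ker\theta$ lies in $\mathcal M_+$ or in $\mathcal M_-$.

Choose $\varepsilon\in\{1,-1\}$ such that $N+\varepsilon N^{\mathsf T}=0$ for all $N\in\ker\theta$. Then
$$\Gamma(\theta(N))=N+\varepsilon N^{\mathsf T}$$
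defines a linear map on $M$ that commutes with $\mathrm{Sym}(S)$, and the column sums of $\Gamma(\chi)$ are $\rho(\chi)$. Call $\{i,j\}$ an *edge* of $\chi$ if $\Gamma(\chi)_{ij}\ne0$. Every edge of an element of $W_d$ contains $d$. If $\chi(e_i)\ne0$, some edge of $\chi$ contains $i$.

*Step 3: a contradiction.* Apply (2) to the transposition $g=(a\,c)$. For $i,j\notin\{a,c\}$ we have $\Gamma(g\psi)_{ij}=\Gamma(\psi)_{ij}$, and so $(\lambda+\nu)\Gamma(\psi)_{ij}=0$. Hence every edge of $\psi$ contains $a$ or $c$.

Consequently, every edge of $g_d\psi$ contains $c$ or $d$. By (2) for $g_d$, so does every edge of $\psi$. There are at least two choices $d,d'$, and an edge of $\psi$ avoiding $c$ would have to contain $a$, $d$ and $d'$. So every edge of $\psi$, and hence of any element of $V$, contains $c$.

Finally, apply $(*)$ to $g=(a\,b)(c\,d)$, where $a,b,c,d\in S$ are distinct. The resulting $\chi\in V\cap gV$ can have no edge other than $\{c,d\}$. This contradicts $\chi(e_a)>0$. ∎

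**Lemma 10.** *Let $|S|\ge3$ and let $z\in T_S$ be generic in $R_S$. Then $z$ lies in a cell $Z(a,L)$ for which $V_S(L)$ is invariant under $\mathrm{Sym}(S)$. If $S=\mathcal C$, this cell can be chosen to contain $-e_c$ for some $c$.*

*Proof.* We use induction on $|S|$. Fix $c\in S$.

If $|S|=3$, take $A$ as in Lemma 8. The complement of the union of the cells that miss $z$ is an open set containing $z$, and $z\in A$. Choose in this set a point $x$ generic in $A$. Some cell $Z(a,L)$ contains $x-e_c/n$ for infinitely many $n$. It then contains $x$, and therefore $z$, so Lemma 8 applies. If $S=\mathcal C$, then $R_S=0$ and Lemma 8 gives $A\subseteq L$. Translating by $-x\in L$ and scaling shows that $-e_c$ lies in the cell.

If $|S|\ge4$, take $O$ from Lemma 7. The set $O\cap T_{S-c}$ is open in $R_{S-c}$ and contains $z-e_c/n$ for large $n$. So it contains a point $z'$ generic in $R_{S-c}$. By induction, $z'$ lies in a cell $Z(a,L)$ with $V_{S-c}(L)$ invariant under $\mathrm{Sym}(S-c)$. Here $a\in S-c$, as $a$ wins at $z'$. By Lemma 7 the cell contains $z$ and satisfies $(*)$, so Lemma 9 applies. If $S=\mathcal C$, then $z'$ is a positive multiple of $-e_c$. ∎

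Apply Lemma 10 to $S=\mathcal C$ and $z=0$. We obtain a subspace $L_0\in\mathcal L$, invariant under all permutations, with $-e_c\in Z(a,L_0)$ for some $a,c$. By Proposition 2, $a\ne c$. By neutrality,
$$-e_c\in Z(a,L_0)\qquad\text{for all }a\ne c.\tag{3}$$
Let $\pi:E\to\mathbb B$ be the projection along $L_0$. It commutes with all permutations.

### A.4 One direction explains all ties

**Lemma 11.** *If $|S|\ge2$ and $a\in S$, then $T_S\subseteq Z(a,L_0)$.*

*Proof.* We use downward induction on $s=|S|$. The cases $s=m$ and $s=m-1$ follow from (3). Let $2\le s\le m-2$. The induction hypothesis has the following consequence.

> $(\dagger)$ If $v\in\mathbb B$ has $\mathrm{top}(v)=\{b\}$ and at least $s$ candidates tied in second place, then $b$ is the unique winner on all of $v+L_0$.

Indeed, $v=u+\beta e_b$ with $\beta>0$, $b\in\mathrm{top}(u)$ and $|\mathrm{top}(u)|\ge s+1$. So $b$ wins on $u+L_0$, and responsiveness applies.

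Let $z\in T_S$ be generic in $R_S$. Choose a cell $Z(a,L)$ containing $z$, using Lemma 10 if $s\ge3$ and arbitrarily if $s=2$. We claim that $L=L_0$. Suppose not. The two spaces have equal dimension, so $Y=\pi(L)\ne0$.

Fix $c\in S-a$. We first find a nonzero $y\in Y\cap R_{S-c}$. If $s=2$, then $R_{S-c}=\mathbb B$ and any nonzero $y\in Y$ will do. If $s\ge3$, the space $Y+R_S=\pi(L+R_S)$ is invariant under $\mathrm{Sym}(S)$, because $V_S(L)$ is. The quotient $\mathbb B/R_S$ is the standard representation of $\mathrm{Sym}(S)$, which is irreducible. So either $Y\subseteq R_S$, and again any nonzero $y\in Y$ will do, or $Y+R_S=\mathbb B$. In the latter case we write $e_c=y+r$ with $y\in Y$ and $r\in R_S$, and $y$ is as required.

Since $y\in\pi(L)$, for every $\tilde z\in Z(a,L)\cap R_S$ and every $t\in\mathbb Q$, candidate $a$ wins at some point of $\tilde z+ty+L_0$.

Normalise the coordinates of vectors in $R_{S-c}$ to be zero on $S-c$. The set $J$ of remaining candidates has $m-s+1\ge3$ elements and does not contain $a$. To contradict $(\dagger)$, it is enough to find a vector $v=\tilde z+ty$ with exactly one positive coordinate and at least one zero coordinate in $J$. There are two cases.

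*Case 1: $y$ has at most one positive and at most one negative coordinate.* Then some coordinate of $y$ in $J$ is zero. Take $\tilde z=0$, and take $v=y$ or $v=-y$.

*Case 2: after replacing $y$ by $-y$ if necessary, $y$ has at least two positive coordinates.* For $\tilde z\in T_S$ we have $\tilde z_c=0$ and $\tilde z_j<0$ for $j\notin S$. If $y_j>0$, coordinate $j$ of $\tilde z+ty$ reaches zero at time $t_j=-\tilde z_j/y_j\ge0$. Each equality $t_i=t_j$ with $i\ne j$ is a nontrivial linear equation on $R_S$. Choose $r'\in R_S$ satisfying none of these equations, and put $\tilde z=z+r'/n$ for a large $n$. The times $t_j$ are then distinct, and $\tilde z\in T_S\cap Z(a,L)$ by genericity. Taking $t$ to be the second smallest of these times gives the required $v$.

Thus $L=L_0$, and $z\in Z(a,L_0)$. As $\mathrm{Sym}(S)$ fixes $z$ and preserves $L_0$, the same holds for every $a\in S$. Generic points are dense in $T_S$ and cells are closed, which completes the induction. ∎

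*Proof of Theorem 3.* Let $z\in\mathbb B$ and $\ell\in L_0$. Every $a\in\mathrm{top}(z)$ wins at $z+\ell$. This is Lemma 11 if $|\mathrm{top}(z)|\ge2$. Otherwise, lower $z_a$ to the second largest coordinate, apply Lemma 11, and raise it again using responsiveness.

No $b\notin\mathrm{top}(z)$ wins at $z+\ell$. If it did, it would be the unique winner at $z+te_b+\ell$ for all $t>0$. For small $t$, however, the members of $\mathrm{top}(z+te_b)=\mathrm{top}(z)$ win there. We conclude that
$$F(x)=\mathrm{top}(\pi x)\qquad\text{for all }x\in E .$$

For a ballot $o$, let $\delta_o$ be the profile consisting of $o$ alone. Let $\sigma_c(o)$ be coordinate $c$ of $\pi(\delta_o-U/m!)$, with coordinates normalised to sum to zero. Since $\pi$ commutes with permutations, $\sigma_{gc}(go)=\sigma_c(o)$. So the rational number $\sigma_c(o)$ depends only on the position of $c$ in $o$.

By linearity, $F(P)$ is the set of candidates that maximise $\sum_oP_o\,\sigma_c(o)$. Hence $F$ is a scoring rule, and it is proper because $F(U+B_a)=\{a\}$. ∎
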